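\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem*{informalremark}{Informal Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\crit}{\mathrm{crit}}

\title{Asymptotically Optimal Multi-Valued Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study truthful digital good auctions for $n$ bidders whose values lie in a
known set $V\subseteq(0,h]$, finite or infinite. We show that the least possible
worst case additive loss against the best fixed price is
$\kappa(V)\sqrt n\pm O(hn^{0.496})$, where $\kappa(V)$ is given explicitly by
expected maxima of Brownian motion. The upper bound is attained by a
deterministic polynomial time auction, given a discretization of $V$. The lower
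bound applies to random auctions with any running time. Hence, for every fixed
$V$, randomness does not improve even the leading constant of the loss. Ben-Zwi
and Newman had solved the case $V=\{1,h\}$ up to a constant factor. For that case
we find the optimal random loss exactly, and come within $h$ of it
deterministically.
\end{abstract}

\section{Introduction}

A publisher who sells an electronic book can serve every reader at no cost, but
does not know what the readers will pay. Suppose that each of $10^8$ readers
values the book at somewhere between $\$1$ and $\$100$. With these values in hand
the publisher could post the best single price. Without them it has to ask the
readers, and it must give them a reason to answer honestly. How much revenue does
this cost, and does it cost more if prices may not depend on coin tosses?

The comparison of truthful auctions with the best fixed price, whose revenue we
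denote by $\OPT$, goes back to Goldberg, Hartline and Wright~\cite{GHW}; see
also~\cite{GHKSW}. Much of the later work concerns random auctions and
multiplicative losses. Chen, Gravin and Lu~\cite{CGL} characterized the monotone
benchmarks that a random auction can attain. They deduced that the optimal ratio
against a fixed price with at least two winners tends to about $2.42$. For bids
bounded by $h$, Blum and Hartline~\cite{BH} gave random auctions that earn
$(1-\varepsilon)\OPT-O_\varepsilon(h)$, even if the bidders arrive one by one.

Less is known about deterministic auctions, which cannot be competitive if they
treat the bidders symmetrically~\cite{GHKSW}. Aggarwal et al.~\cite{AFGHIS} used
hat guessing games to turn a random auction with expected revenue $P$ into an
asymmetric deterministic one with revenue $P/4-O(h)$. Their general construction
takes exponential time. They also derandomized one particular auction
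efficiently, again with the loss of a constant factor. For bids in
$\{1,\dots,h\}$, Ben-Zwi, Newman and Wolfovitz~\cite{BNW} obtained revenue
$P-O(h\sqrt{n\ln hn})$, by a construction that is also not polynomial.

A tight answer was found for two values. Ben-Zwi and Newman~\cite{BN} (see
also~\cite{BNW}) gave a deterministic polynomial time auction for bids in
$\{1,h\}$ that earns $\OPT-O(\sqrt{nh})$, together with a lower bound of the same
order. We know of no published deterministic polynomial time auction with a loss
of the optimal order for three or more values.

\subsection{Our Results}

We remove the restriction to two values and determine the leading constant. Let
$B$ be a standard Brownian motion. For nonempty bounded sets $W,V$ of positive
numbers put
\[
\omega(W)=\E\sup_{v\in W}B(v),\qquad
\kappa(V)=\sup_{l\in V}\ \sqrt l\cdot\omega\bigl(V\cap[l,\infty)\bigr).
\]
For every known set $V\subseteq(0,h]$ of possible values we construct a
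deterministic auction with revenue at least
\[
\OPT-\kappa(V)\sqrt n-O(hn^{0.496})
\]
on every bid vector. It runs in time polynomial in $n$, given the discretization
of $V$ described in Section~\ref{sec:prel}. We also show that every auction,
random or not, loses at least $\kappa(V)\sqrt n-O(h\log n)$ on some bid vector
(Theorem~\ref{thm:main}). If $V$ is fixed and has at least two elements, then
$\kappa(V)>0$ and the ratio of the two bounds tends to $1$. For example,
\[
\kappa(\{1,h\})=\sqrt{\frac{h-1}{2\pi}},\qquad
\kappa([1,h])=\max_{1\le l\le h}\sqrt{\frac{2l(h-l)}{\pi}}
=\frac h{\sqrt{2\pi}}\quad(h\ge2).
\]

If $V$ varies with $n$, the error term may exceed the main term. For $V=\{1,h\}$
we therefore add a result that holds for all $n$ and all $h>1$
(Theorem~\ref{thm:two}). The optimal loss of a random auction is exactly
$\E\max\{n,hX\}-n$, where $X$ is binomial with parameters $n$ and $1/h$, and a
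deterministic auction loses at most $h$ more.

\subsection{Additive Loss}

The revenue of an auction that draws its $n$ prices independently typically
fluctuates by order $h\sqrt n$. This is as large as the loss we want to
determine, so a derandomization that imitates independent coins is not enough.
Our main step is a strategy for a hat game with real-valued hats. It correlates
the prices inside a block of bidders, and makes the variance of the revenue
polynomially smaller than the size of the block. We then remove the randomness
block by block, at a cost governed by this smaller variance.

Several of our tools come from earlier work. Fictitious bids were used by Blum
and Hartline~\cite{BH}. Playing a game out at random, with the expected length of
the playout as a potential, is the method of Abernethy, Warmuth and
Yellin~\cite{AWY} for prediction with experts, and our random auction adapts it.
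The bidders agree on a revenue target by a deterministic form of the consensus
estimates of Goldberg and Hartline~\cite{GH}. The derandomization combines
pessimistic estimators~\cite{R}, the restarting of weights as in~\cite{HW},
rounding at a vertex as in Beck and Fiala~\cite{BF}, and the folklore hat strategy
of inferring one's own hat from an assumed sum. The lower bound uses equal revenue
distributions, as do~\cite{GHKSW,BN,CGL}.

\section{Preliminaries}\label{sec:prel}

For a bid vector $b\in V^n$, let $b_{-i}$ be $b$ with its $i$th entry hidden, and
let $\OPT(b)=\max_p\,p\cdot|\{i:b_i\ge p\}|$.

\begin{definition}[Auction]
An \emph{auction} $A$ offers each bidder $i$ a nonnegative price that depends only
on $i$ and $b_{-i}$, and on coin tosses if $A$ is random. The bidder pays the
price if it is at most $b_i$, and otherwise pays nothing. The expected sum of the
payments is the \emph{revenue} $P_A(b)$. The \emph{additive loss} of $A$ is
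$\sup_{b\in V^n}(\OPT(b)-P_A(b))$.
\end{definition}

This bid independence is the standard form of truthfulness~\cite{GHKSW}. Our
general auction rounds all values down to multiples of $h/k$, for an integer
$k\le n$. Its input consists of the rounded bids and the list of rounded elements
of $V$, and ``polynomial time'' refers to this input. The list is easy to compute
if, say, $V$ is an explicit finite set of rationals or an interval with rational
endpoints.

For a multiset $S$ of bids and a finite set $W\subset(0,1]$ of prices, write
\[
R_v(S)=v\cdot|\{x\in S:x\ge v\}|,\qquad F_W(S)=\max_{v\in W}R_v(S).
\]
We denote the union of multisets by $+$. The function $F_W$ is monotone and
subadditive, and a single bid raises it by at most $1$. Also,
$0\le\omega(W)\le\sqrt{2/\pi}<1$.

\begin{definition}[Equal revenue distribution]
Let $l=\min W$. The distribution $\mathcal D_W$ on $W$ is given by
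$\Pr[x\ge v]=l/v$ for $v\in W$. We write $Y_j$ for the multiset of the first $j$
terms of a sequence of independent draws from $\mathcal D_W$.
\end{definition}

\begin{lemma}\label{lem:er}
For $J\ge1$ we have $\E F_W(Y_J)=Jl+\sqrt{Jl}\,\omega(W)\pm O(\log(J+1))$, with an
absolute constant.
\end{lemma}

\begin{proof}
By the theorem of Koml\'os, Major and Tusn\'ady~\cite{KMT}, independent uniform
variables $U_1,\dots,U_J$ in $[0,1]$ can be coupled with a Brownian bridge
$B^\circ$ so that
\[
\E\sup_{0\le x\le 1}\bigl|\,|\{j:U_j\le x\}|-Jx-\sqrt J\,B^\circ(x)\bigr|
=O(\log(J+1)).
\]
Take the $j$th draw to be the largest $v\in W$ with $U_j\le l/v$. Up to this
error, $R_v(Y_J)=Jl+\sqrt J\,vB^\circ(l/v)$ for all $v\in W$ at once. The
centered Gaussian vector $(vB^\circ(l/v))_{v\in W}$ has covariances
$l(\min\{v,v'\}-l)$. It therefore has the law of $(\sqrt l\,(B(v)-B(l)))_{v\in W}$,
whose expected maximum is $\sqrt l\,\omega(W)$.
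\end{proof}

\section{Multi-valued Auctions}

The game behind our auction is the following \emph{threshold hat game}. There are
$m$ players, and the hat of player $i$ shows a number $a_i\in[0,1]$. Each player
sees the other hats and a shared random seed, and announces a number $u_i$ that
must be uniformly distributed on a fine grid in $(0,1]$. For every $r\in[0,1]$
the players want the count
\[
H_r=|\{i:r<u_i\le a_i\}|
\]
to have a small variance. Independent announcements can give a variance of order
$m$. We will do polynomially better, and this leads to our main theorem.

\begin{theorem}\label{thm:main}
Let $V\subseteq(0,h]$ be nonempty and let $n\ge2$.
\begin{enumerate}
\item There is a deterministic polynomial time auction whose revenue on every
$b\in V^n$ is at least
\[\OPT(b)-\kappa(V)\sqrt n-O(hn^{0.496}).\]
\item Every auction, including a random one, has some $b\in V^n$ on which its
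revenue is at most
\[\OPT(b)-\kappa(V)\sqrt n+O(h\log n).\]
\end{enumerate}
The implied constants and the polynomial do not depend on $V$ or $h$.
\end{theorem}

By Brownian scaling, $\kappa(V)=h\,\kappa(V/h)$. So we assume that $h=1$ in the
proof, and also that $n$ exceeds a large absolute constant. The upper bound comes
first.

\subsection{An Auction}

Let $q$ be the largest power of two not exceeding $n^{1/120}$, and let $M$ be the
least power of two with $M\ge n$. Set
\[
m=q^{13},\qquad k=\lceil\sqrt{nq}\,\rceil,\qquad \Gamma=n/q,\qquad
\Delta=\sqrt{n/q}\,\log n=O(n^{0.496}).
\]
Round all bids down to multiples of $1/k$. This lowers $\OPT$ by at most
$n/k\le\Delta$, and a price accepted by a rounded bid is accepted by the original
one. From now on $b$ is the rounded vector, $S_i$ is the multiset
$\{b_1,\dots,b_i\}$, and $\bar V$ is the set of positive rounded elements of $V$.
We may assume that $\bar V$ is nonempty.

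\subsubsection{A Random Multi-valued Auction}

Fix a set of prices $W=\bar V\cap[l,1]$ with $l\in\bar V$, and a \emph{target}
$0<T\le5n$. Given a multiset $S$, add fictitious bids drawn from $\mathcal D_W$
until some price in $W$ earns at least $T$. That is, let $N=N(S)$ be the least
$j\ge0$ with $F_W(S+Y_j)\ge T$. Since $R_l(Y_j)=jl$, we have
$N\le\lceil T/l\rceil$. Let $\pi(S)$ be the law of the lowest $v\in W$ with
$R_v(S+Y_N)\ge T$. The random auction offers bidder $i$ a price drawn from
$\pi(S_{i-1})$. Its potential is
\[
\Psi(S)=\Psi_{W,T}(S)=T-l\cdot\E N(S).
\]

\begin{lemma}\label{lem:random}
Suppose that $F_W(S)<T$, and let $x\in\bar V\cup\{0\}$.
\begin{enumerate}
\item[(a)] A price drawn from $\pi(S)$ earns $\Psi(S+x)-\Psi(S)$ from the bid $x$
in expectation.
\item[(b)] $\Psi(S)\ge F_W(S)-1$, and
$\Psi(\emptyset)\le\sqrt T\,\omega(W)+O(\log n)$.
\item[(c)] If $W'=W\cap[l',1]$ with $l'\in W$, then
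$\Psi_{W',T+\Gamma}(S)\le\Psi_{W,T}(S)+O(\sqrt\Gamma)$.
\item[(d)] If $F_W(S+x)\le T-\Gamma$, then the total variation distance between
$\pi(S)$ and $\pi(S+x)$ is at most $\delta$, where $\delta=O(\sqrt{k/\Gamma})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For a multiset $Y$ with $F_W(Y)<T$, let $\crit(Y)$ be the least $v\in W$ with
$R_v(Y)+v\ge T$, or $\infty$ if there is none. One more bid reaches the target
exactly when it is at least $\crit(Y)$. In that case $\crit(Y)$ is the lowest price
that earns at least $T$. So $\pi(S)$ gives $v$ the probability
\[
\frac lv\sum_{j\ge0}\Pr[F_W(S+Y_j)<T,\ \crit(S+Y_j)=v].
\]
Multiplying by $v$ and summing over $v\le x$, we get the expected payment
\[
l\sum_{j\ge0}\Pr[F_W(S+Y_j)<T\le F_W(S+x+Y_j)]=l\,\E N(S)-l\,\E N(S+x).
\]

(b) For each $v\in W$ the process $R_v(Y_j)-jl$ is a martingale. Hence
$R_v(S)+l\,\E N=\E R_v(S+Y_N)\le T+1$, which is the first claim. The maximum
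$F_W(Y_j)-jl$ of these martingales is a submartingale. For $N=N(\emptyset)$ and
$J=\lceil T/l\rceil$, optional stopping gives
\[
\Psi(\emptyset)\le\E[F_W(Y_N)-Nl]\le\E[F_W(Y_J)-Jl].
\]
Now apply Lemma~\ref{lem:er}, with $Jl\le T+1$ and $J=O(nk)$.

(c) Let $N'$ be the number of draws from $\mathcal D_W$ that must be added to $S$
for $F_{W'}$ to reach $T+\Gamma$. A draw is at least $l'$ with probability $l/l'$,
and conditioned on this it has law $\mathcal D_{W'}$. The other draws do not affect
$F_{W'}$. By Wald's identity, $\Psi_{W',T+\Gamma}(S)=T+\Gamma-l\,\E N'$. We have
$F_{W'}\le F_W$ and $F_W(S+Y_N)<T+1$. So $N'\ge N$, and the draws numbered
$N+1,\dots,N'$ must have $F_W\ge\Gamma-1$ on their own. Part (b) for the target
$\Gamma-1$ gives $l\,\E[N'-N]\ge\Gamma-O(\sqrt\Gamma)$.

(d) If $x<l$ the two laws coincide. Otherwise $x\in W$, and its probability $p$
under $\mathcal D_W$ is at least $l/k$, since the elements of $W$ are at most $1$
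and at least $1/k$ apart. Let $J=\lfloor\Gamma/(2l)\rfloor$. Markov's inequality
for the nonnegative variable $F_W(Y_J)-Jl$, together with Lemma~\ref{lem:er},
gives $\Pr[F_W(Y_J)\ge\Gamma]=O(\Gamma^{-1/2})$. Outside this event, neither $S$
nor $S+x$ reaches the target within $J$ draws. Thus $\pi(S)$ and $\pi(S+x)$ are
within distance $O(\Gamma^{-1/2})$ of the mixtures $\E\,\pi(S+Y_J)$ and
$\E\,\pi(S+x+Y_{J-1})$, respectively.

Let $K$ be the multiplicity of $x$ in $Y_J$, a binomial variable with parameters
$J$ and $p$. The law of $x+Y_{J-1}$ has density $K/(Jp)$ with respect to the law
of $Y_J$. The distance between the mixtures is therefore at most
$\E|K/(Jp)-1|\le(Jp)^{-1/2}=O(\sqrt{k/\Gamma})$.
\end{proof}

The law $\pi(S)$ can be computed exactly in polynomial time. Indeed, the event
$F_W(S+Y_j)<T$ puts an upper bound on the number of draws that are at least $v$,
for each $v\in W$. As $v$ increases, these numbers form a Markov chain with
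binomial transitions, so dynamic programming gives the probability of the event.
Summing over $j<\lceil T/l\rceil$ gives $\E N(S)$, and part (a) then determines
$\pi(S)$. If $F_W(S)\ge T$, then $\pi(S)$ is a point mass.

\subsubsection{A Strategy for the Hat Game}

\begin{lemma}\label{lem:hats}
The threshold hat game with $m=q^{13}$ players has a polynomial time strategy,
whose seed is uniform in a set $\Omega$ of size $n^{O(1)}$, with the following
properties. For all hats, every $u_i$ is uniform on $\{1/M,2/M,\dots,1\}$, and
$\operatorname{Var}H_r=O(m/q)$ for every $r\in[0,1]$.
\end{lemma}

\begin{proof}
The \emph{color} of player $i$ is $c_i=\min\{\lfloor q^2a_i\rfloor,q^2-1\}$. The
seed consists of a uniform $\theta_0\in\Z_q$ and four families of uniform
variables,
\[
x_i\in\Z_q,\qquad g_i\in\{0,\dots,q^3-1\},\qquad \eta_{i,\gamma}\in\Z_q,\qquad
\xi_i\in\{1,\dots,M/q\},
\]
where $i$ ranges over the players and $\gamma$ over the $q^2$ colors. These five
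components are independent, and each family is $4$-wise independent. All ranges
have sizes that are powers of two. So each family can be read from the values of
a random polynomial of degree at most three over a binary field of size $O(n)$,
and $|\Omega|=n^{O(1)}$.

\emph{The strategy.} Call player $i$ a \emph{corrector} if $g_i<q^2$. With respect
to a color vector $c$, a corrector is \emph{right} if $g_i=c_i$, and \emph{wrong}
otherwise. Define the shift
\[
\theta(c)=\theta_0+\sum_{i\text{ a corrector}}\eta_{i,c_i}\in\Z_q .
\]
Next define offsets $o_i(c)\in\Z_q$. Let $m_\gamma$ be the number of players of
color $\gamma$. For each $y\in\Z_q$ there is a bin $(\gamma,y)$ of capacity
$\lceil m_\gamma/q\rceil$. Put player $i$ in bin $(c_i,x_i)$. As long as some bin
above its capacity contains a right corrector, move that corrector to a bin of the
same color that is below its capacity. Such a bin exists, and we break all ties by
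a fixed rule. The final bin of player $i$ is $(c_i,o_i(c))$.

Now let $c$ be the true color vector. A player who is not a corrector sets
$y_i=\theta(c)+x_i$. A corrector forms $c^{(i)}$ from $c$ by replacing $c_i$ with
$g_i$, and sets $y_i=\theta(c^{(i)})+o_i(c^{(i)})$. Neither rule uses $c_i$. Reading
$y_i$ as an element of $\{0,\dots,q-1\}$, the player announces
\[
u_i=y_i/q+\xi_i/M,
\]
a grid point in the \emph{cell} $(y_i/q,(y_i+1)/q]$. The summand $\theta_0$ makes
$y_i$ uniform, and so $u_i$ is uniform.

\emph{The variance.} Write $\theta=\theta(c)$ and $o_i=o_i(c)$. The shift $\theta$
is uniform and independent of the four families. Every player who is not a wrong
corrector has $y_i=\theta+o_i$, and every wrong corrector has $o_i=x_i$.

Condition on everything except $\xi$. The indicators of $r<u_i\le a_i$ are then
pairwise independent. The $i$th one is constant unless the cell of $u_i$ contains
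$r$ or $a_i$, which has probability at most $2/q$. So the expected conditional
variance of $H_r$ is at most $2m/q$. The conditional mean is $\sum_if_i(y_i)$, where
$f_i(y)$ is the fraction of the grid points of cell $y$ that lie in $(r,a_i]$. It
remains to bound the variance of this sum.

Define $f^\gamma$ like $f_i$, with $\gamma/q^2$ in place of $a_i$, and let
$\rho_i=f_i-f^{c_i}$. Then $0\le\rho_i\le1/q$, and $\rho_i(y)=0$ unless
$y=\lfloor c_i/q\rfloor$. We have
\begin{align*}
\sum_if_i(y_i)={}&\sum_if^{c_i}(\theta+o_i)+\sum_i\rho_i(\theta+x_i)
+\sum_i\bigl(\rho_i(\theta+o_i)-\rho_i(\theta+x_i)\bigr)\\
&+\sum_{i\text{ wrong}}\bigl(f_i(y_i)-f_i(\theta+x_i)\bigr).
\end{align*}
We show that each of the four sums is within $O(\sqrt{m/q})=O(q^6)$ of a constant
in the $L^2$ norm.

\emph{First sum.} Fix a bin $(\gamma,y)$ and put $\mu=m_\gamma/q$. Let $K$ count
its initial members that are not right correctors. The final load of the bin is at
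most $\max\{\lceil\mu\rceil,K\}$, so it exceeds $\mu$ by at most $1+(K-\mu)_+$. The
variable $K$ is a sum of $4$-wise independent indicators, and
$\E K=\mu-\mu/q^3$. Let $Z=K-\E K$. If $\mu\ge1$, then
$\E Z^4\le3\mu^2+\mu\le4\mu^2$ and
\[
(K-\mu)_+=(Z-\mu/q^3)_+\le q^3Z^2/\mu,
\]
so $\|(K-\mu)_+\|_2\le2q^3$. If $\mu<1$, this norm is at most $\|Z\|_2\le1$. The
first sum differs from the constant $\sum_\gamma(m_\gamma/q)\sum_yf^\gamma(y)$ by
at most $\sum_{\gamma,y}|\mathrm{load}(\gamma,y)-m_\gamma/q|$. Within each color the
deviations of the loads add up to zero, so this is twice the sum of their positive
parts. There are $q^3$ bins, and the norm is $O(q^6)$.

\emph{Second sum.} Its terms are pairwise independent, so its variance is at most
$m/q^2$.

\emph{Third sum.} Let $n_{\gamma,y}$ be the initial load of bin $(\gamma,y)$. No
bin both gains and loses players, and at most $|n_{\gamma,y}-m_\gamma/q|+1$ players
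enter or leave it. Among the players of color $\gamma$, only those who enter or
leave the bin with $y=\lfloor\gamma/q\rfloor-\theta$ contribute, each at most $1/q$
in absolute value. As $\theta$ is independent of the $x_i$, the norm is at most
\[
\frac1q\sum_\gamma\Bigl(\sqrt{m_\gamma/q}+1\Bigr)\le\sqrt{m/q}+q,
\]
by the Cauchy--Schwarz inequality over the $q^2$ colors.

\emph{Fourth sum.} A wrong corrector has
$y_i=\theta+\eta_{i,g_i}-\eta_{i,c_i}+o_i(c^{(i)})$, where $g_i\ne c_i$. Given
$x$, $g$ and $\theta$, these variables are uniform and pairwise independent. Given
$g$ and $\theta$, so are the variables $\theta+x_i$. Let $\bar f_i$ be the average
of $f_i$ over $\Z_q$. Then each of $\sum_{\text{wrong}}(f_i(y_i)-\bar f_i)$ and
$\sum_{\text{wrong}}(f_i(\theta+x_i)-\bar f_i)$ has second moment at most the
expected number of correctors, which is $m/q$.
\end{proof}

\subsubsection{Derandomization}

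Split the bidders into $L=\lceil n/m\rceil$ consecutive \emph{blocks} of size $m$,
the last one possibly shorter. Keep $W$ and $T$ fixed, and let $\Pi_i$ be the
distribution function of $\pi(S_{i-1})$. Each block plays the hat game as follows.
If $i_0$ is its first bidder, then its bidder $i$ wears the hat
$a_i=\Pi_{i_0}(b_i)$. The last block is padded with players whose hat is $0$. Given
a seed $s\in\Omega$, bidder $i$ is offered
\[
\min\{v\in W:\Pi_i(v)\ge u_i\}.
\]
This price does not depend on $b_i$. Let $X_j(s)\in[0,m]$ be the revenue from
block $j$ under the seed $s$. Let $\mu_j$ and $\sigma_j^2$ be its mean and variance
over $s$. These quantities depend only on the bids in blocks $1,\dots,j$.

\begin{lemma}\label{lem:block}
Suppose that $\OPT(b)\le T-\Gamma$, and let block $j$ consist of the bidders
$i_0,\dots,i_1$. Then
\[
\mu_j\ge\Psi(S_{i_1})-\Psi(S_{i_0-1})-m/M,\qquad \sigma_j^2=O(m/q).
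\]
\end{lemma}

\begin{proof}
The payment of bidder $i$ equals
\begin{equation}\label{eq:pay}
\int_0^1\mathbf 1\bigl[\Pi_i(x)<u_i\le\Pi_i(b_i)\bigr]\,dx .
\end{equation}
If $u_i$ were uniform on $(0,1]$, the price would have law $\pi(S_{i-1})$. The grid
changes the probability of an interval by at most $1/M$. So the bound on $\mu_j$
follows from Lemma~\ref{lem:random}(a).

Replacing each $\Pi_i$ by $\Pi_{i_0}$ in~\eqref{eq:pay} turns $X_j$ into
$X'=\int_0^1H_{\Pi_{i_0}(x)}\,dx$. By Lemma~\ref{lem:hats} and Minkowski's
inequality, $\operatorname{Var}X'=O(m/q)$. By Lemma~\ref{lem:random}(d),
$|\Pi_i-\Pi_{i_0}|\le m\delta$ everywhere, and hence
$\E|X_j-X'|\le2m(m\delta+1/M)$. Since $|X_j-X'|\le m$,
\[
\E(X_j-X')^2\le2m^3\delta+2m^2/M=O(m/q).
\]
The last step uses $\delta=O(q^{3/4}n^{-1/4})$, which gives
$m^2q\delta=O(q^{28}n^{-1/4})=O(1)$.
\end{proof}

We now choose the seeds deterministically. Bidders in different blocks share a
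checksum of the bids, and we keep track of all its possible values at once.

\begin{lemma}\label{lem:seeds}
Let $\lambda=1/\lceil\sqrt{n/q}\,\rceil$. There is a deterministic polynomial time
auction that, for every $b$ and every interval $I$ of blocks, earns from the blocks
in $I$ at least
\[
\sum_{j\in I}\mu_j-\lambda\sum_{j=1}^L\sigma_j^2
-O\bigl(\lambda^{-1}\log n+mn^{1/4}\bigr).
\]
\end{lemma}

\begin{proof}
Let $z_j\in\mathcal Z=\{0,\dots,km\}$ be $k$ times the sum of the bids in block
$j$. Put $D=\lceil n^{1/4}\rceil$, and fix an absolute integer constant $t$ with
\begin{equation}\label{eq:t}
D^t>L\,|\mathcal Z|^2\,|\Omega|.
\end{equation}
Take the smallest binary field $\mathbb F$ with more than $L|\mathcal Z|$ elements.
Assign distinct nonzero $\beta\in\mathbb F$ to the pairs $(j,z)$, and let
$\alpha(j,z)=(\beta,\beta^2,\dots,\beta^{4t})$. These vectors lie in the group
$G=\mathbb F^{4t}$, which has polynomial size. By the Vandermonde determinant, no
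nonempty set of at most $4t$ of them sums to zero. The \emph{checksum} is
$C=\sum_j\alpha(j,z_j)$. The \emph{view} of block $j$ is $e_j=C-\alpha(j,z_j)$, and
it does not depend on the bids in block $j$.

For every $c\in G$ we maintain a weight $w_j(c)$ and a counter $d_j(c)$, which depend
only on the bids in blocks $1,\dots,j$. Initially $w_0=1$ and $d_0=0$. Let
$\Phi_j=\sum_cw_j(c)$.

\emph{Prices in block $j$.} Consider the following system in nonnegative variables
$p(e,s)$, where $e\in G$ and $s\in\Omega$:
\begin{align}
\sum_sp(e,s)&=1&&(e\in G),\notag\\
\sum_ew_{j-1}(e+\alpha(j,z))\,p(e,s)&=\Phi_{j-1}/|\Omega|
&&(z\in\mathcal Z,\ s\in\Omega).\label{eq:lp}
\end{align}
The constant $1/|\Omega|$ is a solution. Compute a vertex $p$ of this polytope by a
fixed polynomial time algorithm. Call $e$ \emph{split} if $p(e,s)>0$ for at least
two seeds $s$. A vertex has at most $|G|+|\mathcal Z||\Omega|$ nonzero coordinates,
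so at most $|\mathcal Z||\Omega|$ elements are split. If $e$ is not split, let $s(e)$
be the seed with $p(e,s(e))=1$. If $e$ is split, let $z(e)$ be the least
$z\in\mathcal Z$ that maximizes $d_{j-1}(e+\alpha(j,z))$.

If the view $e_j$ is not split, block $j$ uses the seed $s(e_j)$. If it is split,
each bidder in the block is offered $z(e_j)/k$ minus the sum of the other bids in
the block, or $0$ if this is negative. In both cases no price depends on the
bidder's own bid. In the second case, if $z(e_j)=z_j$, every bidder in the block
pays its full bid.

\emph{Update.} For each $c\in G$ let $e=c-\alpha(j,z_j)$, and put
\[
\varepsilon_j(c)=
\begin{cases}
\mu_j-X_j(s(e))&\text{if $e$ is not split,}\\
\mu_j-\sum_sp(e,s)X_j(s)&\text{if $e$ is split.}
\end{cases}
\]
With $\varphi(x)=1+x+x^2$, set
\[
w_j(c)=1+\bigl\lceil w_{j-1}(c)\,\varphi(\lambda\varepsilon_j(c))\bigr\rceil .
\]
Increase the counter of $c$ by one if $e$ is split and $z(e)\ne z_j$, and leave it
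unchanged otherwise. The sum of the bids in a block is at least $X_j(s)$ for every
$s$. The actual revenue from block $j$ is therefore, in all cases, at least
\begin{equation}\label{eq:actual}
\mu_j-\varepsilon_j(C)-m\bigl(d_j(C)-d_{j-1}(C)\bigr).
\end{equation}
Since $|\lambda\varepsilon_j(c)|\le\lambda m\le1$, the weights are positive integers
with $O(L)$ bits. So the whole procedure takes polynomial time.

\emph{The weights.} By convexity of $\varphi$ and by~\eqref{eq:lp} for $z=z_j$,
\begin{align*}
\Phi_j&\le2|G|+\sum_{e,s}w_{j-1}(e+\alpha(j,z_j))\,p(e,s)\,
\varphi\bigl(\lambda(\mu_j-X_j(s))\bigr)\\
&=2|G|+(1+\lambda^2\sigma_j^2)\,\Phi_{j-1}.
\end{align*}
So every weight is at most $(2L+1)|G|\exp(\lambda^2\sum_{j=1}^L\sigma_j^2)$. On the
other hand, all weights are at least $1$, and $\varphi(x)\ge\exp(x)$ for $|x|\le1$.
So the weight of $C$ after the last block of $I$ is at least
$\exp(\lambda\sum_{j\in I}\varepsilon_j(C))$. It follows that
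\begin{equation}\label{eq:weights}
\sum_{j\in I}\varepsilon_j(C)\le\lambda\sum_{j=1}^L\sigma_j^2+O(\lambda^{-1}\log n).
\end{equation}

\emph{The counters.} We claim that no counter reaches $tD$. Let $U$ be the set of
all points $e+\alpha(j,z)$, where $1\le j\le L$, $z\in\mathcal Z$ and $e$ is split at
step $j$. Then $|U|\le L|\mathcal Z|^2|\Omega|$.

Suppose that $d_j(c)\ge aD$ for an integer $a\ge1$. At $D$ different steps $j'\le j$
the counter of $c$ rose from a value of at least $(a-1)D$. At each of these steps,
the choice of $z(e)$ supplies a point
\[
c'=c-\alpha(j',z_{j'})+\alpha(j',z)\in U,\qquad z\ne z_{j'},
\]
with $d_{j'-1}(c')\ge(a-1)D$. Starting from a counter of value $tD$ and applying this
$t$ times, we obtain $D^t$ walks from the same point, all ending in $U$. Along each
walk the step numbers strictly decrease, and different walks have different sets of
step numbers. As the characteristic is two, each walk adds to the starting point the
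sum of a set of $2t$ vectors $\alpha(j,z)$, and these sets are different. Two such
sums cannot be equal, by the choice of $\alpha$. Thus $|U|\ge D^t$, contrary
to~\eqref{eq:t}.

Summing~\eqref{eq:actual} over $j\in I$, and using~\eqref{eq:weights} and
$d_L(C)<tD$, proves the lemma.
\end{proof}

It remains to choose the target and the set of prices.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
For a target $T$ let $W_T=\{v\in\bar V:nv\ge T-3\Gamma\}$. When $W_T$ is nonempty,
let $A_T$ be the auction of Lemma~\ref{lem:seeds} for $W_T$ and $T$, and write
$\Psi_T=\Psi_{W_T,T}$. Put $F=\OPT(b)$, and suppose that
\begin{equation}\label{eq:range}
F+\Gamma\le T\le F+3\Gamma .
\end{equation}
An optimal price $v\in\bar V$ satisfies $nv\ge F$, so it lies in $W_T$ and
$F_{W_T}(S_n)=F$. By Lemma~\ref{lem:block}, $\sum_j\sigma_j^2=O(n/q)$. Any interval of
bidders $i+1,\dots,i'$ consists of whole blocks and at most $2m$ other bidders, and
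by Lemma~\ref{lem:random}(a) one bidder raises $\Psi_T$ by at most $1$.
Lemmas~\ref{lem:block} and~\ref{lem:seeds} thus show that $A_T$ earns from these
bidders at least
\begin{equation}\label{eq:interval}
\Psi_T(S_{i'})-\Psi_T(S_i)-O(\Delta).
\end{equation}

Our auction offers bidder $i$ the price that $A_{T_i}$ offers it, where
\[
T_i=\Gamma\cdot\Bigl(\Bigl\lfloor\frac{\OPT(b_{-i})}\Gamma+\frac in\Bigr\rfloor+2\Bigr).
\]
As $T_i\le F+3\Gamma$, the set $W_{T_i}$ is nonempty. The auction is deterministic,
bid independent and polynomial.

Define $T_i^*$ by the same formula with $F$ in place of $\OPT(b_{-i})$. We have
$F-1\le\OPT(b_{-i})\le F$. So $T_i=T_i^*$ unless the fractional part of
$F/\Gamma+i/n$ is below $1/\Gamma$, and this happens for at most $n/\Gamma+1=q+1$
bidders. At a cost of $q+1$ we may therefore analyze the targets $T_i^*$. They all
satisfy~\eqref{eq:range}. Moreover, with $T=T_1^*$ there is an $r$ such that $T_i^*=T$
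for $i\le r$ and $T_i^*=T+\Gamma$ for $i>r$. By~\eqref{eq:interval} the revenue is at
least
\[
\bigl(\Psi_T(S_r)-\Psi_T(\emptyset)\bigr)
+\bigl(\Psi_{T+\Gamma}(S_n)-\Psi_{T+\Gamma}(S_r)\bigr)-O(\Delta),
\]
where the second bracket is omitted if $r=n$. By parts (b) and (c) of
Lemma~\ref{lem:random}, this is at least $F-\sqrt T\,\omega(W_T)-O(\Delta)$.

Finally, let $l=\min W_T$. Then $T\le nl+3\Gamma$, so
$\sqrt T\,\omega(W_T)\le\sqrt{nl}\,\omega(W_T)+O(\Delta)$. For each element of $W_T$
choose an element of $V$ that rounds down to it, and let $l^*\ge l$ be the least one
chosen. The reflection principle and a union bound give
\[
\E\max_{0\le a\le k}\ \sup_{0\le x\le1/k}|B(a/k+x)-B(a/k)|=O\bigl(\sqrt{(\log k)/k}\bigr).
\]
Hence $\omega(W_T)\le\omega(V\cap[l^*,1])+O(\sqrt{(\log k)/k})$, and
$\sqrt{nl}\,\omega(W_T)\le\kappa(V)\sqrt n+O(\Delta)$.
\end{proof}

\begin{informalremark}
It may seem odd that the correctors help, since almost all of them guess their color
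wrongly. A wrong guess, however, only yields one more uniform announcement, and
these add up like independent noise. The right correctors all know the entire color
vector, so their corrections add up linearly. This is why a small fraction of the
players can cancel most of the fluctuation caused by the others.
\end{informalremark}

\subsection{A Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Brownian paths are continuous, so $\omega$ of a set is the supremum of $\omega$ over
its finite subsets. Hence there is a finite $W\subseteq V$, with least element $l$,
such that $\sqrt{nl}\,\omega(W)\ge\kappa(V)\sqrt n-1$. Draw the $n$ bids independently
from $\mathcal D_W$. The price offered to a bidder is independent of its bid, and
every price $p$ satisfies $p\Pr[b_i\ge p]\le l$. So any auction has expected revenue
at most $nl$. By Lemma~\ref{lem:er},
\[
\E\,\OPT(b)=\E F_W(Y_n)\ge nl+\kappa(V)\sqrt n-O(\log n).
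\]
Some $b\in W^n$ has a loss at least as large as the average loss.
\end{proof}

\subsection{Two Values}

For two values the averaging bound used by Ben-Zwi and Newman~\cite{BN} turns out
to be exact. We return to the original scale of the bids.

\begin{theorem}\label{thm:two}
Let $V=\{1,h\}$ with $h>1$, and let $n\ge1$. Put $\Lambda=\E(hX-n)_+$, where $X$ is
binomial with parameters $n$ and $1/h$. The least additive loss of a random auction
is exactly $\Lambda$. There is a deterministic auction, polynomial for rational $h$,
with additive loss at most $\Lambda+h$. Moreover,
$\Lambda=\sqrt{n(h-1)/(2\pi)}\pm O(h)$.
\end{theorem}

\begin{proof}
If each bid is $h$ independently with probability $1/h$, then every auction earns at
most $n$ in expectation, while $\E\,\OPT=n+\Lambda$. This is the lower bound.

Let $w_j=\Pr[X=j]$, and for $-1\le j\le n$ put
\[
G_j=\sum_{i>j}w_i\bigl((hi-n)_+-\Lambda\bigr).
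\]
Then $G_{-1}=G_n=0$. The identity $(h-1)jw_j=(n-j+1)w_{j-1}$ gives, by telescoping,
$\sum_{i>j}w_i(hi-n)=(n-j)w_j$. Therefore
\[
(n-j)w_j-G_j=\sum_{i>j}w_i\bigl(\Lambda-(n-hi)_+\bigr).
\]
In both displays the bracket is nondecreasing in $i$ and has mean zero under the
weights $w_i$, so both tail sums are nonnegative. Thus $p_j=G_j/((n-j)w_j)$ lies in
$[0,1]$ for $0\le j<n$. To a bidder who sees $j$ bids equal to $h$, offer $h$ with
probability $p_j$, and offer $1$ otherwise. On a vector with $j$ bids equal to $h$ the
revenue is (with $p_{-1}=p_n=0$)
\[
n+(h-1)jp_{j-1}-(n-j)p_j=n+\frac{G_{j-1}-G_j}{w_j}=\max\{n,hj\}-\Lambda .
\]

To derandomize, we use the labels of~\cite{BN} without their modular reduction:
\[
Z_i=i+\sum_{i'\ne i,\ b_{i'}=h}i'-|\{i'<i:b_{i'}=h\}|.
\]
They fall by one from each bidder of value $h$ to the next, and rise by one from each
bidder of value $1$ to the next. A bidder whose probability is $p$ is offered $h$ if
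$\lfloor(Z_i+1)p\rfloor>\lfloor Z_ip\rfloor$, and is offered $1$ otherwise. Bidders of
equal value have the same $p$. By telescoping, the number of them who are offered $h$
differs by less than one from its expectation in the random auction. The revenue
drops by at most $(h-1)+1=h$.

Finally, $hX-n$ is a sum of $n$ independent copies of a centered variable $\zeta$ with
variance $h-1$ and $|\zeta|\le h$. By the mean central limit theorem~\cite{Go}, the
Wasserstein distance between such a sum and the centered normal law of the same
variance is at most $\E|\zeta|^3/\E\zeta^2\le h$. Applying this to the $1$-Lipschitz
function $x\mapsto x_+$ gives the estimate of $\Lambda$.
\end{proof}

\section{Discussion}

For every fixed bounded set of at least two positive values, deterministic polynomial
time auctions have asymptotically the same additive loss as unrestricted random ones.
The general auction is not a practical one. The degree of its running time is large,
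and its error term becomes negligible only for very large $n$. We have not tried to
optimize the exponent $0.496$.

Ben-Zwi and Newman asked which auctions can be derandomized exactly. With two values,
determinism adds at most $h$ to the optimal loss. With an interval of values we know
only that it adds $O(hn^{0.496})$, and the true order remains open. Our
derandomization is also not a general one, since it uses the facts that a bidder's
price distribution depends on the earlier bids and a single target, and that it
changes slowly. It would be interesting to know which other auctions can be
derandomized in polynomial time at a cost of $o(h\sqrt n)$.

\end{document}
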